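# The Asymptotic Gap to the Prewhitening-Induced Bound in Independent Component Analysis of Symmetric Complex Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—De Lathauwer, De Moor and Vandewalle bounded from below the Frobenius error of every prewhitening-based estimate of the mixing matrix in independent component analysis. They inferred from an experiment that good algorithms reach their bound at high signal-to-noise ratio (SNR). In this paper, we determine how far the bound can be raised, in the local asymptotic minimax sense. The sources are complex, with laws invariant under a quarter turn, finite eighth moments and at most one zero kurtosis. The noise is white and Gaussian with known variance, and the prewhitening is consistent at the usual rate. We add to the bound an explicit term that is valid at every SNR and exact in the high-SNR limit. If no mixing vector is orthogonal to all the others, this limit vanishes iff all sources have constant modulus. For noise-free mixtures of identically distributed sources, we also find the exact optimum over equivariant prewhitening-based algorithms, a class that contains JADE. Equivariance increases the optimal root mean-square error by a factor of at most $(\kappa+\kappa^{-1})/2$, where $\kappa$ is the condition number of the mixing matrix, and this factor is sharp. When $\kappa>1$, such algorithms can reach the original bound only for two constant-modulus sources of equal power.**

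***Index Terms*—Equivariance, Fisher information, independent component analysis (ICA), minimax estimation, prewhitening.**

## I. Introduction

Consider $T$ independent realizations of the independent component analysis (ICA) model

$$Y=\mathbf MX+N \tag{1}$$

in which $\mathbf M\in\mathbb C^{J\times I}$ has full column rank, $2\le I\le J$, the entries of $X$ are independent unit-variance sources, and $N$ is noise. A prewhitening-based algorithm first forms an estimate $\hat{\mathbf C}$ of $\mathbf C=\mathbf M\mathbf M^H$. It then selects a square root $\hat{\mathbf M}\in\mathbb C^{J\times I}$, so that $\hat{\mathbf M}\hat{\mathbf M}^H=\hat{\mathbf C}$.

De Lathauwer, De Moor and Vandewalle [1] bounded the resulting identification error by

$$e\stackrel{\rm def}{=}\min_{\mathbf\Pi}\|\mathbf M-\hat{\mathbf M}\mathbf\Pi\|\ \ge\ \beta\stackrel{\rm def}{=}\min_{\mathbf U}\|\mathbf M-\hat{\mathbf M}\mathbf U\| \tag{2}$$

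in which $\mathbf\Pi$ reorders the columns and changes their phases, and $\mathbf U$ is unitary. They computed $\beta$, which depends only on $\mathbf C$ and $\hat{\mathbf C}$ and is also known as their Bures–Wasserstein distance [2]. In an experiment with two constant-modulus sources, they found that JADE [3] reaches the bound at high signal-to-noise ratio (SNR).

The optimal $\mathbf U$ in (2), however, depends on the unknown $\mathbf M$. This leaves open how close a blind algorithm can come to $\beta$. Under the assumptions of Section II (sources with quarter-turn symmetry, known Gaussian noise level, large $T$), we obtain the following answers.

1. The least asymptotic mean of $T(e^2-\beta^2)$ is at least $\Gamma+I(I-1)\sigma^2/2$, where $\sigma^2$ is the noise variance and $\Gamma$ is explicit. It tends to $\Gamma$ as $\sigma\to0$.
2. For a generic mixing matrix, $\Gamma=0$ iff every source has constant modulus. Thus a gap remains even for noise-free 16-QAM sources.
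3. For noise-free mixtures of identically distributed sources, equivariant algorithms suffer a second loss, which we compute exactly. For two constant-modulus sources with power ratio $w$, their best root mean-square error (RMSE) is $(w^{1/2}+w^{-1/2})/2$ times the bound, whatever the directions of arrival. Nonequivariant algorithms using the same prewhitening come arbitrarily close to the bound.

The closest earlier work, apart from [1], concerns *separation*. Cardoso bounded the interference left by prewhitening [4] and gave the best interference rate under this constraint for regular sources [5]. Cramér–Rao bounds for real and complex ICA appear in [6], [7], and semiparametric efficiency is treated in [8], [9]. Limit laws of particular prewhitening-based algorithms are derived in [10], [11], and minimax rates in growing dimension in [12]. An effect of source powers on covariance-based estimates of source images is analyzed in [13].

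The information matrix and the one-step construction used below come from this literature. Our contribution is the exact comparison with (2), the classification of the cases of equality, and the cost of equivariance. These depend on the geometry of $\mathbf M$, whereas the noise-free interference rates of an equivariant algorithm do not. We do not assume that the sources have densities, since that would exclude every case of equality.

Section II specifies the setting. Section III gives the improved bound for all prewhitening-based algorithms, and Section IV treats the equivariant ones. Section V contains examples. The statistical proofs are in the Appendix.

### A. Notation

Vectors are written as italic capitals and matrices as bold capitals. The $i$th column of $\mathbf M$ is $M_i$. The symbols $\cdot^*$, $\cdot^H$, $\cdot^\dagger$ and $\|\cdot\|$ denote conjugate, conjugate transpose, pseudo-inverse and Frobenius norm. Matrix spaces carry the real inner product $\operatorname{Re}\operatorname{tr}(\mathbf A^H\mathbf B)$. The matrix $\mathbf E_{ij}$ has a one at position $(i,j)$ and zeros elsewhere. We write $\mathbf G=\mathbf M^H\mathbf M=\mathbf Q\operatorname{diag}(d_i^2)\mathbf Q^H$, with $\mathbf Q$ unitary and $d_i>0$, and $\kappa=\max d_i/\min d_i$. The imaginary unit is $\mathrm i$, and $\partial=(\partial_{\rm Re}-\mathrm i\,\partial_{\rm Im})/2$. Sample means are denoted by $\hat E$.

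## II. Prewhitening-Based ICA and Its Asymptotic Risk

The following assumptions hold throughout.

- Each source has a finite eighth moment, and $\mathrm ix_i$ has the same law as $x_i$. This covers circular sources, QPSK and square QAM. In particular, $E\{x_i\}=E\{x_i^2\}=0$.
- Put $v_i=\operatorname{var}\{|x_i|^2\}$. At most one of the kurtoses $v_i-1$ is zero. Note that $v_i=0$ means constant modulus.
- The noise is circular Gaussian and independent of $X$. Its covariance is $\sigma^2\mathbf I$, with $\sigma\ge0$ known.

An algorithm that simply guesses $\mathbf M$ reaches (2) whenever the guess is right. We therefore require good performance on small neighborhoods. Let $\mathcal N_T(r)$ consist of the models $Y=\mathbf M'X'+N$ with the following properties:

- $\|\mathbf M'-\mathbf M\|\le r/\sqrt T$;
- the $x_i'$ are independent, with densities $1+h_i(|x|)$ relative to the laws of the $x_i$, where $\sup|h_i|\le r/\sqrt T$.

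As in [1], errors refer to unit-variance sources, so the true mixing matrix of such a model is $\mathbf M'\operatorname{diag}(E\{|x_i'|^2\})^{1/2}$. The asymptotic risk of a loss $\ell\ge0$ is

$$\mathcal R[\ell]=\lim_{r\to\infty}\limsup_{T\to\infty}\ \sup_{\mathcal N_T(r)}E\{\min(T\ell,r)\}. \tag{3}$$

Our lower bounds also hold with $\liminf$, and *a fortiori* without the truncation.

We fix any positive semidefinite statistic $\hat{\mathbf C}$ of rank at most $I$ whose error is $O_P(T^{-1/2})$, uniformly on each $\mathcal N_T(r)$. An example is the *standard prewhitening*, the nearest such matrix to $\hat E\{YY^H\}-\sigma^2\mathbf I$. The gap to the bound is

$$\Gamma_\sigma=\inf\ \mathcal R[e^2-\beta^2]$$

in which the infimum runs over all algorithms, possibly randomized, that return a square root of $\hat{\mathbf C}$. We call the bound *attainable* by a class of algorithms if the infimum over that class is zero.

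The Fisher information of a source is defined variationally, in the manner of Huber [14]:

$$\gamma_i=\sup_{\phi}E\{2\operatorname{Re}\partial\phi(x_i)-|\phi(x_i)|^2\},\qquad a_i=1/\gamma_i. \tag{4}$$

Here $\phi:\mathbb C\to\mathbb C$ is smooth and compactly supported. Lemma 7 shows that $a_i=0$ if $x_i$ has no density, and that $a_i<1$ unless $x_i$ is Gaussian, in which case $a_i=1$. Hence $a_ia_j<1$ for $i\ne j$.

Two zero-mean Gaussian $I\times I$ matrices describe the errors. The first, $\mathbf S$, is the limit in law of $\sqrt T(\hat E\{XX^H\}-\mathbf I)$. It is Hermitian, with independent entries on and above the diagonal. The $s_{ii}$ have variance $v_i$, and the $s_{ij}$ are circular with unit variance.

The second, $\mathbf\Xi$, has real diagonal entries of variance $v_i/4$. For $i<j$, the pair $(\xi_{ij},\xi_{ji}^*)$ is circular with covariance

$$\frac1{1-a_ia_j}\begin{pmatrix}a_i&-a_ia_j\\-a_ia_j&a_j\end{pmatrix}. \tag{5}$$

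The diagonal entries and the pairs are mutually independent. When $\gamma_i$ and $\gamma_j$ are finite, (5) is the usual Cramér–Rao matrix [6], [7].

## III. Improved Bound on the Identification Error

We start with the local geometry of (2). Let

$$\mathcal V=\{\mathbf M\mathbf K:\mathbf K^H=-\mathbf K\},\qquad \mathcal T=\{\mathbf M\mathbf\Theta:\mathbf\Theta\text{ imaginary diagonal}\}.$$

Let $\mathcal P$ be the orthogonal projector onto $\mathcal V\cap\mathcal T^\perp$. This space has real dimension $I(I-1)$ and depends continuously on $\mathbf M$.

*Lemma 1:* Let $\hat{\mathbf M}=\mathbf M+\mathbf Z$. As $\mathbf Z\to\mathbf 0$, locally uniformly in $\mathbf M$,

$$e^2=\operatorname{dist}(\mathbf Z,\mathcal T)^2+O(\|\mathbf Z\|^3),\qquad \beta^2=\operatorname{dist}(\mathbf Z,\mathcal V)^2+O(\|\mathbf Z\|^3). \tag{6}$$

Hence $e^2-\beta^2=\|\mathcal P\mathbf Z\|^2+O(\|\mathbf Z\|^3)$. Moreover, $\beta=O(\|\hat{\mathbf C}-\mathbf C\|)$ as $\hat{\mathbf C}\to\mathbf C$.

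*Proof:* A unitary minimizer of $\|\hat{\mathbf M}-\mathbf M\mathbf U\|$ satisfies $\|\mathbf M(\mathbf U-\mathbf I)\|\le2\|\mathbf Z\|$. Thus $\mathbf U=\exp\mathbf K$ with a skew-Hermitian $\mathbf K=O(\|\mathbf Z\|)$, and
$$\hat{\mathbf M}-\mathbf M\mathbf U=\mathbf Z-\mathbf M\mathbf K+O(\|\mathbf Z\|^2).$$
The skew-Hermitian minimizer of $\|\mathbf Z-\mathbf M\mathbf K\|$ is also $O(\|\mathbf Z\|)$. Therefore $\beta=\operatorname{dist}(\mathbf Z,\mathcal V)+O(\|\mathbf Z\|^2)$. The same argument applies to $e$, because a matrix $\mathbf\Pi$ near $\mathbf I$ is diagonal.

Finally, $\hat{\mathbf C}\mathbf M^{\dagger H}(\mathbf M^\dagger\hat{\mathbf C}\mathbf M^{\dagger H})^{-1/2}$ is a square root of $\hat{\mathbf C}$. It is smooth in $\hat{\mathbf C}$ and equals $\mathbf M$ at $\hat{\mathbf C}=\mathbf C$. ∎

For $\mathbf Z=\mathbf M\mathbf\Delta$, denote the two squared distances in (6) by $q_e(\mathbf\Delta)$ and $q_\beta(\mathbf\Delta)$, and put $q=q_e-q_\beta\ge0$. Minimizing column by column gives

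$$q_e(\mathbf\Delta)=\|\mathbf M\mathbf\Delta\|^2-\sum_j\frac{(\operatorname{Im}(\mathbf G\mathbf\Delta)_{jj})^2}{g_{jj}}. \tag{7}$$

Minimizing pair by pair in the basis $\mathbf Q$ gives the small-error formula of [1]:

$$q_\beta(\mathbf\Delta)=\frac12\sum_{i,j}\frac{d_i^2d_j^2}{d_i^2+d_j^2}\,\big|(\mathbf Q^H(\mathbf\Delta+\mathbf\Delta^H)\mathbf Q)_{ij}\big|^2. \tag{8}$$

Since $\mathbf M\mathbf\Delta\perp\mathcal V$ iff $\mathbf G\mathbf\Delta$ is Hermitian, we have

$$q(\mathbf\Delta)=0\iff\mathbf G(\mathbf\Delta+\mathbf\Theta)\text{ is Hermitian for some imaginary diagonal }\mathbf\Theta. \tag{9}$$

Suppose that $\mathbf\Delta$ is random, with real diagonal and finite second moments. Suppose also that its law is invariant under $\mathbf\Delta\mapsto\mathbf\Omega\mathbf\Delta\mathbf\Omega^H$ for diagonal $\mathbf\Omega$ with diagonal entries in $\{\pm1,\pm\mathrm i\}$. Within one column, each off-diagonal entry can then be turned by $\mathrm i$ separately. The cross terms in (7) average out, and

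$$E\{q_e(\mathbf\Delta)\}=\sum_ig_{ii}E\{\delta_{ii}^2\}+\sum_{i\ne j}t_{ij}E\{|\delta_{ij}|^2\},\qquad t_{ij}=g_{ii}-\frac{|g_{ij}|^2}{2g_{jj}}. \tag{10}$$

We can now state the main result.

*Theorem 2:* Under the assumptions of Section II, let $\Gamma=E\{q(\mathbf\Xi)\}$. For every $\sigma\ge0$,

$$\Gamma_\sigma\ \ge\ \Gamma+\tfrac12I(I-1)\sigma^2. \tag{11}$$

The term $\Gamma$ cannot be increased, since

$$\Gamma_0=\lim_{\sigma\to0}\Gamma_\sigma=\Gamma. \tag{12}$$

The proof is given in the Appendix. The value $\Gamma$ is approached, as the integer $m$ grows, by the following algorithm. It uses neither $\mathbf M$ nor the source laws.

1. Choose a square root $\mathbf L$ of $\hat{\mathbf C}$ that maximizes the sum of the squared fourth-order sample autocumulants of $U=\mathbf L^\dagger Y$, as in [15]. Put $\mathbf\Sigma=\sigma^2(\mathbf L^H\mathbf L)^{-1}$.
2. For each $i$, find $\phi_i(u)=c\,u+\exp(-|u|^2)\sum_{0\le k,l\le m}c_{kl}u^ku^{*l}$ minimizing
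$$\hat E\{|\phi_i(u_i)|^2-2\operatorname{Re}\partial\phi_i(u_i)\}+\frac1m\sum_{k,l}|c_{kl}|^2. \tag{13}$$
Put $\alpha_i=\hat E\{\partial\phi_i(u_i)\}$ and $f_{ij}=\hat E\{\phi_i(u_i)u_j^*\}-\alpha_i\Sigma_{ij}$.
3. Put $\tilde{\mathbf M}=\mathbf L(\mathbf I+\hat{\mathbf\Delta})$, where
$$\alpha_i\hat\delta_{ij}+f_{ii}\hat\delta_{ji}^*=f_{ij}\quad(i\ne j),\qquad \hat\delta_{ii}=\tfrac12(\hat E\{|u_i|^2\}-\Sigma_{ii}-1). \tag{14}$$
4. Return the square root of $\hat{\mathbf C}$ nearest to $\tilde{\mathbf M}$.

If a later step is undefined, return $\mathbf L$. Step 2 is a penalized form of the score projection of Pham and Garat [16]. Step 4 is the Procrustes problem of [1], with $\tilde{\mathbf M}$ in place of $\mathbf M$.

Theorem 2 also determines what prewhitening actually costs. Take $\sigma=0$ and the standard prewhitening. Let $B=\mathcal R[\beta^2]$. Let $R_{\rm pw}$ and $R_{\rm free}$ be the infima of $\mathcal R[e^2]$ over prewhitening-based algorithms and over all algorithms, respectively.

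*Corollary 3:* For $\sigma=0$ and the standard prewhitening, $B=E\{q_\beta(\mathbf S/2)\}$ and

$$R_{\rm free}=\frac14\sum_iv_ig_{ii}+\sum_{i\ne j}\frac{a_it_{ij}}{1-a_ia_j} \tag{15}$$

$$R_{\rm pw}=B+\Gamma=R_{\rm free}+\sum_{i<j}\lambda_{ij}b_{ij} \tag{16}$$

in which $\lambda_{ij}=(1-a_i)(1-a_j)/(1-a_ia_j)$ and $b_{ij}=E\{q_\beta(s_{ij}\mathbf E_{ij})\}$.

*Proof:* The matrix $\mathbf M(\hat E\{XX^H\})^{1/2}$ is a square root of $\hat{\mathbf C}$. By Lemma 1, $T\beta^2$ tends in law to $q_\beta(\mathbf S/2)$, and the same holds along every sequence of models in $\mathcal N_T(r)$. This gives $B$. Together with
$$\min(x+y,r)\le\min(x,r)+\min(y,r)\le\min(x+y,2r)\qquad(x,y\ge0)$$
it also gives $\mathcal R[e^2]=B+\mathcal R[e^2-\beta^2]$. Thus $R_{\rm pw}=B+\Gamma$.

The Appendix shows that $R_{\rm free}=E\{q_e(\mathbf\Xi)\}$, which is (15) by (10). Finally, $q_\beta(\mathbf\Xi)$ depends only on $\mathbf\Xi+\mathbf\Xi^H$. This matrix is distributed like $\mathbf S$, except that its off-diagonal entries have variance $1-\lambda_{ij}$. Hence $B-E\{q_\beta(\mathbf\Xi)\}=\sum_{i<j}\lambda_{ij}b_{ij}$. ∎

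By (11), the bound of [1] is never attainable at finite SNR. The next theorem says when the gap closes at high SNR.

*Theorem 4:* We have $\Gamma=0$ iff both of the following hold:

- (a) every source has infinite Fisher information;
- (b) every source has constant modulus or has a mixing vector orthogonal to all the others.

In particular, if no mixing vector is orthogonal to all the others, then $\Gamma=0$ iff all sources have constant modulus.

*Proof:* The zeros of $q$ form a real subspace, and $\Gamma=0$ iff it contains the support of $\mathbf\Xi$. This support is spanned by the $\mathbf E_{ii}$ with $v_i>0$ and by the complex multiples of the $\mathbf E_{ij}$ with $a_i>0$ and $j\ne i$.

If $\mathbf G\mathbf\Delta$ has a real diagonal, the only possible choice in (9) is $\mathbf\Theta=\mathbf 0$. So $q(\mathbf E_{ii})=0$ iff $\mathbf G\mathbf E_{ii}$ is Hermitian, that is, iff $M_i$ is orthogonal to the other columns. This shows that (b) is necessary and that (a) and (b) together suffice.

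Now suppose that $\Gamma=0$ and $a_i>0$. Then $x_i$ has a density, so $v_i>0$. By (b), $\mathbf G\mathbf E_{ij}=g_{ii}\mathbf E_{ij}$. For $j\neq i$, this matrix has zero diagonal and is not Hermitian. Hence $q(\mathbf E_{ij})>0$, a contradiction.

The last statement follows because a constant-modulus source has no density. ∎

Condition (b) comes from the normalization. Unless a source has constant modulus, blind estimation of its power leaves an error of order $T^{-1/2}$. When the mixing vectors are not orthogonal, the optimal unitary factor in (2) depends on this error.

## IV. Equivariant Algorithms

In this section, $\sigma=0$, the prewhitening is standard, and the sources are identically distributed, with $a_i=a$ and $v_i=v$.

An algorithm is *equivariant* [17] if replacing $Y$ by $\mathbf AY$, with $\mathbf A$ invertible, replaces $\hat{\mathbf M}$ by $\mathbf A\hat{\mathbf M}$. This is understood up to order and phases, and in law for randomized algorithms. Maximizing a contrast of the whitened outputs, as in [3], [15], is equivariant. (Ties can be broken by first rotating the whitened data by a uniformly random unitary matrix.)

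Let $R_{\rm eq}$ be the infimum of $\mathcal R[e^2]$ over equivariant prewhitening-based algorithms. Put

$$\tau=\sum_{i\ne j}t_{ij},\qquad b=\sum_{i<j}b_{ij},\qquad\lambda=\frac{1-a}{1+a}>0.$$

*Theorem 5:* Under the assumptions of this section,

$$R_{\rm eq}=\frac v4\operatorname{tr}\mathbf G+\frac{1+a}{4(1-a)}\,\tau=R_{\rm free}+\lambda\frac\tau4. \tag{17}$$

Moreover, every equivariant prewhitening-based algorithm satisfies $\liminf_T TE\{e^2\}\ge R_{\rm eq}$ at the given model itself, without a supremum over neighborhoods.

The proof is given in the Appendix. The factor $(1+a)/(4(1-a))$ is Cardoso's optimal interference rate [4], [5]. We now compare (17) with $R_{\rm pw}=R_{\rm free}+\lambda b$.

*Theorem 6:* Under the assumptions of this section, the following hold.

(i) We have
$$R_{\rm pw}\le R_{\rm eq}\le\Big(\frac{\kappa+\kappa^{-1}}2\Big)^2R_{\rm pw}. \tag{18}$$
The constant is the best possible for every $\kappa\ge1$.

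(ii) For two constant-modulus sources, whatever the angle between their mixing vectors,
$$R_{\rm pw}=B,\qquad R_{\rm eq}=\frac{(g_{11}+g_{22})^2}{4g_{11}g_{22}}\,B. \tag{19}$$

(iii) We have $R_{\rm eq}=R_{\rm pw}$ iff $\kappa=1$, or $I=2$ and $g_{11}=g_{22}$.

(iv) The bound (2) is attainable by equivariant algorithms in exactly two cases:

- $\kappa=1$ and the sources have infinite Fisher information;
- $I=2$, $g_{11}=g_{22}$, and the sources have constant modulus.

*Proof:* Let $\mathbf S_0$ be the off-diagonal part of $\mathbf S$. By (10) and independence,

$$\tau/4=E\{q_e(\mathbf S_0/2)\},\qquad b=E\{q_\beta(\mathbf S_0/2)\}. \tag{20}$$

For a Hermitian $\mathbf H$, we have
$$q_e(\mathbf H/2)\le\|\mathbf M\mathbf H/2\|^2=\frac18\sum_{i,j}(d_i^2+d_j^2)|(\mathbf Q^H\mathbf H\mathbf Q)_{ij}|^2.$$
Each term is $(d_i/d_j+d_j/d_i)^2/4$ times the corresponding term of (8). Hence $b\le\tau/4\le(\kappa+\kappa^{-1})^2b/4$, which proves (18).

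Next let $I=2$, $g=g_{11}+g_{22}$ and $s=s_{12}$. Put
$$\mathbf\Delta=\frac1g\begin{pmatrix}0&g_{22}s\\g_{11}s^*&0\end{pmatrix},\qquad \mathbf\Theta=\frac{\mathrm i\operatorname{Im}(g_{12}s^*)}g\begin{pmatrix}-1&0\\0&1\end{pmatrix}.$$
Then $\mathbf\Delta+\mathbf\Delta^H=\mathbf S_0$, and multiplication shows that $\mathbf G(\mathbf\Delta+\mathbf\Theta)$ is Hermitian. By (8) and (9), $q_\beta(\mathbf S_0/2)=q_e(\mathbf\Delta)$. Since $t_{12}=g_{11}\tau/g$ and $t_{21}=g_{22}\tau/g$, (10) gives

$$b=\frac{g_{11}g_{22}}{(g_{11}+g_{22})^2}\,\tau. \tag{21}$$

For constant-modulus sources, $\Gamma=R_{\rm free}=0$ and $\lambda=1$, so (19) follows. Taking $\mathbf G=\operatorname{diag}(\kappa^2,1)$ in (19) gives equality on the right of (18).

For (iii), (20) shows that $R_{\rm eq}=R_{\rm pw}$ iff $q$ vanishes on all Hermitian matrices with zero diagonal. The two stated cases suffice, by (9) and (21). Conversely, fix $i\ne j$, choose $|z|=1$ with $g_{ij}z^*$ real, and let $\mathbf H=z\mathbf E_{ij}+z^*\mathbf E_{ji}$. The diagonal of $\mathbf G\mathbf H$ is real, so (9) forces $\mathbf G\mathbf H$ to be Hermitian. Comparing entries $(i,j)$ and $(j,i)$ gives $g_{ii}=g_{jj}$. For any third index $k$, comparing entries $(k,j)$ and $(j,k)$ gives $g_{ki}=0$. Thus $\mathbf G$ is scalar when $I\ge3$.

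Finally, $R_{\rm eq}=B$ iff $R_{\rm eq}=R_{\rm pw}$ and $\Gamma=0$. So (iv) follows from (iii) and Theorem 4. ∎

The matrix $\mathbf\Delta$ in this proof explains the loss. Prewhitening forces the sample correlation $s$ into the estimated mixing vectors. It is cheapest to absorb most of it by adding a multiple of the weak vector to the strong one. An equivariant algorithm cannot tell which source is strong, and it can do no better than an even split.

## V. Examples

The values below follow from the formulas, with $\sigma=0$ and the standard prewhitening.

*Example 1:* The experiment of [1] uses two sources uniform on the unit circle and a ten-element array. Its single SNR parameter suggests equal powers, which is the second case of Theorem 6(iv). With unequal powers, (19) gives the following RMSE, in units of the bound, for any distinct electrical angles.

| Power ratio | 0 dB | 10 dB | 20 dB | 30 dB |
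|---|---|---|---|---|
| Prewhitening-based optimum | 1 | 1 | 1 | 1 |
| Equivariant prewhitening-based optimum | 1 | 1.74 | 5.05 | 15.83 |

*Example 2:* Equal powers do not suffice for more than two sources. Take constant-modulus sources with $g_{ii}=1$ and $g_{ij}=c$ for $i\neq j$. As $c\uparrow1$, we have $\tau/4\to I(I-1)/8$. In (8), only the diagonal term of the dominant eigenvalue survives, and $b\to(I-1)/4$. Hence $R_{\rm eq}/B\to I/2$.

*Example 3:* Take two 16-QAM sources, so that $a=0$ and $v=0.32$. Let $g_{11}=g_{22}=1$ and $|g_{12}|=c$. Then $q_\beta(\mathbf E_{ii})=1-c^2/2$, and
$$B=(1+v)(2-c^2)/4,\qquad\Gamma=vc^2/4.$$
The closely spaced directions of [1] have $c\approx0.936$. Every prewhitening-based algorithm then has a risk of at least $1.18B$.

*Example 4:* Take identically distributed sources with $a>0$, and let $\mathbf G=\operatorname{diag}(1,\epsilon,\dots,\epsilon)$. As $\epsilon\to0$, we have $B\to v/4$ and $b\to0$, so that
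$$\frac{R_{\rm pw}}B\to1+\frac{4(I-1)a}{v(1-a^2)}.$$
For a fixed source law, the best achievable risk can thus exceed the bound of [1] by a factor proportional to the number of sources.

## VI. Conclusion

For sources with quarter-turn symmetry, we have found the exact asymptotic high-SNR correction to the prewhitening-induced bound. For a generic mixing matrix, it vanishes only for constant-modulus sources. In the noise-free, identically distributed case, equivariance causes a further loss with a sharp dependence on the condition number. The agreement between JADE and the bound observed in [1] therefore does not extend to general mixtures. At a fixed positive noise level, we have proved only the lower bound (11), and the exact value of $\Gamma_\sigma$ is not determined here.

## Appendix: Asymptotic Analysis

### A. Fisher Information

The following facts are standard. We include a proof because the source laws may be singular.

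*Lemma 7:* If $\gamma_i<\infty$, then $x=x_i$ has a density $p$ with $\sqrt p$ in the Sobolev space $H^1(\mathbb R^2)$. Its score $\psi$, defined by $\partial p=-\psi^*p$, satisfies

$$E\{|\psi|^2\}=\gamma_i,\qquad E\{\psi\}=E\{x\psi\}=0,\qquad E\{x\psi^*\}=1. \tag{22}$$

Moreover, $\gamma_i\ge1$, with equality iff $x$ is Gaussian.

*Proof:* By (4) and the Riesz theorem, $E\{\partial\phi\}=E\{\phi\psi^*\}$ for some $\psi$ with $E\{|\psi|^2\}=\gamma_i$. Cutoffs extend this identity to Gaussian kernels and to $\phi=1,x,x^*$. The latter choices give (22).

Let $p_\epsilon(y)=E\{\varphi_\epsilon(y-x)\}$, with $\varphi_\epsilon$ a Gaussian kernel. Then $\partial p_\epsilon(y)=-E\{\varphi_\epsilon(y-x)\psi^*\}$, and Cauchy–Schwarz gives
$$\int|\nabla\sqrt{p_\epsilon}|^2=\int|\partial p_\epsilon|^2/p_\epsilon\le\gamma_i.$$
By Rellich's theorem, a subsequence of $\sqrt{p_\epsilon}$ converges locally in $L^2$, as $\epsilon\to0$, to an element of $H^1$. Its square is a density of $x$.

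Finally, (22) gives $\gamma_i\ge1$, with equality iff $\psi=x$. This means that the real function $p\exp(|x|^2)$ is constant. ∎

### B. Lower Bound in Theorem 2

We use the local asymptotic minimax theorem [18, Th. 8.11], in the following form. Suppose that an i.i.d. model with parameter $\vartheta\in\mathbb R^n$ is differentiable in quadratic mean at $0$, with nonsingular information $\mathbf F$. Let $\chi(\vartheta)$ have derivative $\dot\chi$ at $0$. Let $\ell\ge0$ have convex symmetric sublevel sets. Then every sequence of estimators satisfies

$$\sup_{\mathcal H\text{ finite}}\liminf_T\max_{h\in\mathcal H}E_{h/\sqrt T}\big\{\ell\big(\sqrt T(\hat\chi-\chi(h/\sqrt T))\big)\big\}\ge E\{\ell(Z)\} \tag{23}$$

in which $Z$ is zero-mean Gaussian with covariance $\dot\chi\mathbf F^{-1}\dot\chi^{\mathsf T}$.

*1) A submodel:* The parameter $\vartheta$ has three parts:

- $\eta_i\in\mathbb R$, for each $i$ with $v_i>0$;
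- $\theta_{ij}\in\mathbb C$, for each $i$ with $a_i>0$ and each $j\ne i$;
- $\mathbf W\in\mathbb C^{J\times I}$, if $\sigma>0$.

Absent parameters are set to zero. If all are absent, (11) is trivial.

Choose bounded functions $h_i$ of $|x_i|$ with zero mean and positive variance. Draw the $x_i'$ independently with relative densities $1+\eta_ih_i$. Let $\mathbf A$ be the product, in a fixed order, of the shears $\mathbf I+\theta_{ij}\mathbf E_{ij}$. Put
$$X''=\mathbf AX',\qquad N''=N+\mathbf WX'',\qquad Y=\mathbf MX''+N''.$$
We reveal $(X'',N'')$ to the algorithm, which can only help it. Any randomization is included in the observation. The normalized mixing matrix of $Y$ is

$$\mathbf M_\vartheta=(\mathbf M+\mathbf W)\mathbf A\operatorname{diag}\big(1+\eta_iE\{h_i|x_i|^2\}\big)^{1/2}. \tag{24}$$

For finitely many $h$, the models with $\vartheta=h/\sqrt T$ eventually lie in a common $\mathcal N_T(r)$.

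*2) Differentiability:* Let $\nu$ be the following product measure. It is Lebesgue measure in the source coordinates with $a_i>0$ and, if $\sigma>0$, in the noise coordinates. In the other source coordinates it is the source law. Let $\pi$ be the square root of the density at $\vartheta=0$.

Each real component of $\theta_{ij}$ or $\mathbf W$ adds a multiple of a source coordinate to a different, Lebesgue, coordinate. This preserves $\nu$ and induces a strongly continuous unitary group on $L^2(\nu)$. The orbit of $\pi$ is differentiable by dominated convergence, because the translated factor lies in $H^1$ and the sources have finite variance. Each $\eta_i$ acts by multiplication with $(1+\eta_ih_i)^{1/2}$, which is differentiable in operator norm.

The root density at $\vartheta$ is thus $\mathcal U_1\cdots\mathcal U_n\pi$, where $\mathcal U_k$ depends only on $\vartheta_k$. By strong continuity,
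$$\mathcal U_1\cdots\mathcal U_n\pi-\pi=\sum_k\mathcal U_1\cdots\mathcal U_{k-1}(\mathcal U_k\pi-\pi)=\sum_k\vartheta_k\dot\pi_k+o(\|\vartheta\|)$$
in $L^2(\nu)$. This is differentiability in quadratic mean. The score in direction $\vartheta$ is
$$\sum_i\eta_ih_i+2\operatorname{Re}\sum_{i\ne j}\theta_{ij}\psi_i^*x_j+2\sigma^{-2}\operatorname{Re}(N^H\mathbf WX).$$
By independence, (22) and $E\{x_j^2\}=0$, its variance is

$$\sum_i\eta_i^2E\{h_i^2\}+2\sum_{i<j}\big(\gamma_i|\theta_{ij}|^2+\gamma_j|\theta_{ji}|^2+2\operatorname{Re}(\theta_{ij}\theta_{ji})\big)+2\sigma^{-2}\|\mathbf W\|^2 \tag{25}$$

with the terms of absent parameters omitted. This form is positive definite, since $\gamma_i\gamma_j>1$.

Take $\chi=\mathbf M_\vartheta$. By (24) and (25), the Gaussian in (23) is $\mathbf M\mathbf\Xi'+\sigma\mathbf W_0$. Here $\mathbf\Xi'$ is distributed like $\mathbf\Xi$, with each positive $v_i$ replaced by $(E\{h_i|x_i|^2\})^2/E\{h_i^2\}$. The matrix $\mathbf W_0$ is independent of $\mathbf\Xi'$ and has independent standard circular entries.

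*3) Reduction of the loss:* Reorder and rephase $\hat{\mathbf M}$ to be nearest to $\mathbf M$. This changes neither $e$ nor $\beta$. Under $\vartheta=h/\sqrt T$, put $\mathbf Z=\hat{\mathbf M}-\mathbf M_\vartheta$. Then $\|\mathbf Z\|\le e+2\|\mathbf M_\vartheta-\mathbf M\|$, and $\beta=O_P(T^{-1/2})$ by Lemma 1.

Fix $c>0$. On the event $T(e^2-\beta^2)\le c$, we have $\mathbf Z=O_P(T^{-1/2})$, so Lemma 1 applies. Off this event, the loss truncated at $c$ equals $c$. Consequently,
$$\min(T(e^2-\beta^2),c)\ge\min(T\|\mathcal P\mathbf Z\|^2,c)-o_P(1).$$
Apply (23) with $\ell=\min(\|\mathcal P\,\cdot\|^2,c)$ and let $c\to\infty$. This gives
$$\mathcal R[e^2-\beta^2]\ge E\{\|\mathcal P(\mathbf M\mathbf\Xi'+\sigma\mathbf W_0)\|^2\}=E\{q(\mathbf\Xi')\}+\tfrac12I(I-1)\sigma^2.$$
Letting $h_i\to|x_i|^2-1$ in mean square proves (11).

For an unconstrained algorithm, use the loss $e^2$ and the projector onto $\mathcal T^\perp$ instead. No control of $\beta$ is needed, and we obtain $R_{\rm free}\ge E\{q_e(\mathbf\Xi)\}$. ∎

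### C. Upper Bound in Theorem 2

Fix $m$, $\sigma$ and $r$. Consider any sequence of models in $\mathcal N_T(r)$, written with unit-variance sources and mixing matrices $\mathbf M_T$. Their eighth moments are bounded, and the moments used below converge to those of the central model. The laws of large numbers and the central limit theorem therefore apply along this sequence.

*1) The initial estimate:* By Lemma 1, $\hat{\mathbf C}$ has a square root $\mathbf L_0=\mathbf M_T+O_P(T^{-1/2})$. Gaussian noise has no fourth cumulants. Hence the sample cumulant tensor of $\mathbf L_0^\dagger Y$ lies within $\epsilon=O_P(T^{-1/2})$ of the diagonal tensor with entries $v_i-1$.

Write $\mathbf L^\dagger=\mathbf O\mathbf L_0^\dagger$, with $\mathbf O$ unitary. Step 1 minimizes the off-diagonal norm of the rotated sample tensor. The rotated diagonal tensor therefore has off-diagonal norm at most $2\epsilon$. By Jensen's inequality,
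$$\begin{aligned}4\epsilon^2&\ge\sum_i(v_i-1)^2-\sum_j\Big(\sum_i|o_{ji}|^4(v_i-1)\Big)^2\\&\ge\sum_i(v_i-1)^2\Big(1-\sum_j|o_{ji}|^6\Big)\ge\sum_i(v_i-1)^2\big(1-\max_j|o_{ji}|^2\big).\end{aligned}$$
All columns of $\mathbf O$, except possibly one, are thus within $O(\epsilon)$ of coordinate axes. By unitarity, so is the last one, and the axes are distinct. Steps 2–4 commute with reordering and rephasing the columns of $\mathbf L$. We may therefore assume that $\mathbf L=\mathbf M_T+O_P(T^{-1/2})$.

*2) The nonlinearities:* The population version of (13) has $u_i=x_i+(\mathbf M^\dagger N)_i$ and is a strictly convex quadratic function of the coefficients. The estimated coefficients converge in probability to its minimizer, which is continuous in $\sigma\ge0$.

Consider this minimizer at $\sigma=0$. Its normal equations, tested against $u$ and against $\phi_i$, give for the limiting quantities

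$$f_{ii}=E\{\phi_ix_i^*\}=1,\qquad \alpha_i=E\{|\phi_i|^2\}+\frac1m\sum_{k,l}|c_{kl}|^2. \tag{26}$$

The minimum value is $-\alpha_i$. Polynomials times $\exp(-|u|^2)$ approximate any test function and its first derivatives uniformly, because Hermite expansions converge in the Schwartz space. Hence (4) gives

$$\liminf_{m\to\infty}\alpha_i\ge\gamma_i. \tag{27}$$

In particular, the limit of the system (14) is nonsingular for large $m$, first at $\sigma=0$ and then, by continuity, for small $\sigma$. We restrict attention to such $m$ and $\sigma$. At $\sigma=0$, uniqueness of the minimizer also gives $\phi_i(\mathrm iu)=\mathrm i\phi_i(u)$.

*3) The correction:* Write $\mathbf L^\dagger\mathbf M_T=\mathbf I+\mathbf\Delta$. For a fixed $\phi$ of the form used in Step 2 and for $i\ne j$, let
$$\zeta_{ij}(\mathbf L)=\phi(u_i)u_j^*-\Sigma_{ij}\,\partial\phi(u_i).$$
For deterministic $\mathbf L$, Gaussian integration by parts removes the noise from the factor $u_j^*$. Therefore
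$$\begin{aligned}E\{\zeta_{ij}(\mathbf L)\}&=E\Big\{\phi(u_i)\Big(x_j+\sum_k\delta_{jk}x_k\Big)^*\Big\}\\&=\delta_{ij}E\{\partial\phi\}+\delta_{ji}^*E\{\phi x_i^*\}+O(\|\mathbf L-\mathbf M_T\|^2).\end{aligned}$$
In the last line, $\phi$ is evaluated at $(\mathbf M_T^\dagger Y)_i$. All other first-order terms vanish by independence and $E\{x_k\}=E\{x_k^2\}=0$. The same integration by parts shows that $f_{ii}$ estimates $E\{\phi_ix_i^*\}$.

The first two derivatives of $\zeta_{ij}$ in $\mathbf L$ are locally $O(1+\|Y\|^3)$. Apply Taylor's formula at $\mathbf M_T$ and the law of large numbers to each of the finitely many basis functions. This yields
$$f_{ij}=\hat E\{\zeta_{ij}(\mathbf M_T)\}+\alpha_i\delta_{ij}+f_{ii}\delta_{ji}^*+o_P(T^{-1/2}).$$
Here $\zeta_{ij}$ may be formed with the limiting $\phi_i$, because its sample mean is $O_P(T^{-1/2})$ for every basis function. Similarly,
$$\hat\delta_{ii}=\operatorname{Re}\delta_{ii}+\tfrac12(\hat E-E)\{|(\mathbf M_T^\dagger Y)_i|^2\}+o_P(T^{-1/2}).$$
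Finally, $\mathbf M_T^\dagger\tilde{\mathbf M}-\mathbf I=\hat{\mathbf\Delta}-\mathbf\Delta+O_P(T^{-1})$. By (14) and the central limit theorem, after deletion of the imaginary part of the diagonal,

$$\sqrt T(\mathbf M_T^\dagger\tilde{\mathbf M}-\mathbf I)\longrightarrow\mathbf\Xi_{m,\sigma}\quad\text{in law.} \tag{28}$$

The limit is zero-mean Gaussian. Its covariance is continuous in $\sigma$ and does not depend on the sequence of models.

At $\sigma=0$, we have $\zeta_{ij}=\phi_i(x_i)x_j^*$. By the quarter-turn symmetry, the pairs of $\mathbf\Xi_{m,0}$ are circular, and the pairs and diagonal entries are independent. The diagonal variances are $v_i/4$. By (26), the covariance of $(\zeta_{ij},\zeta_{ji}^*)$ is at most
$$\mathbf F_{ij}=\begin{pmatrix}\alpha_i&1\\1&\alpha_j\end{pmatrix}$$
which is also the matrix of the system (14). The corresponding pair of $\mathbf\Xi_{m,0}$ thus has covariance at most $\mathbf F_{ij}^{-1}$. By (27) and (5), every nonnegative real quadratic form $q'$ satisfies

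$$\limsup_{m\to\infty}E\{q'(\mathbf\Xi_{m,0})\}\le E\{q'(\mathbf\Xi)\}. \tag{29}$$

*4) The final rotation:* Step 4 gives $\|\hat{\mathbf M}-\tilde{\mathbf M}\|\le\|\mathbf L-\tilde{\mathbf M}\|=O_P(T^{-1/2})$. By optimality, $\hat{\mathbf M}-\tilde{\mathbf M}$ is orthogonal to $\hat{\mathbf M}\mathbf K$ for every skew-Hermitian $\mathbf K$. Continuity of the projector gives $\mathcal P(\hat{\mathbf M}-\tilde{\mathbf M})=o_P(T^{-1/2})$.

Also $\mathcal P\mathbf Z=\mathcal P(\mathbf M\mathbf M^\dagger\mathbf Z)$ for every $\mathbf Z$. By Lemma 1 and (28), $T(e^2-\beta^2)$ tends in law to $q(\mathbf\Xi_{m,\sigma})$. Since the sequence of models was arbitrary,
$$\mathcal R[e^2-\beta^2]=E\{q(\mathbf\Xi_{m,\sigma})\}.$$
Set $\sigma=0$ or let $\sigma\to0$, and then let $m\to\infty$. Together with (11) and (29), this proves (12).

For $\sigma=0$ and the standard prewhitening, the columns of $\tilde{\mathbf M}$ lie in the range of $\mathbf M_T$. Returning $\tilde{\mathbf M}$ then has risk $E\{q_e(\mathbf\Xi_{m,0})\}$, and (29) gives $R_{\rm free}\le E\{q_e(\mathbf\Xi)\}$. ∎

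### D. Proof of Theorem 5

Write $\hat{\mathbf M}=\mathbf M\mathbf A_T$, so that $\mathbf A_T\mathbf A_T^H=\hat E\{XX^H\}$. Reorder and rephase $\mathbf A_T$ to be nearest to $\mathbf I$. Its diagonal is then real, and the choice is unique when the distance is small. By equivariance, the law of $\mathbf A_T$ does not depend on $\mathbf M$.

Let $R_*=\lim_r\liminf_TE\{\min(Te^2,r)\}$, computed at the given model. For the lower bound we may assume $R_*<\infty$. Choose $T_k\uparrow\infty$ with $E\{\min(T_ke^2,k)\}\le R_*+1/k$. Since $e\ge\min_id_i\,\|\mathbf A_T-\mathbf I\|$, the sequence $\sqrt{T_k}(\mathbf A_{T_k}-\mathbf I)$ is tight.

Pass to a subsequence converging in law to $\mathbf\Delta$. Then $\mathbf\Delta$ has a real diagonal, $\mathbf\Delta+\mathbf\Delta^H$ is distributed like $\mathbf S$, and Lemma 1 gives $E\{q_e(\mathbf\Delta)\}\le R_*$. In particular, $\mathbf\Delta$ has finite second moments.

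Let $\mathbf\Omega$ permute the sources and multiply them by powers of $\mathrm i$. Then $\mathbf\Omega X$ has the law of $X$. By equivariance, $\mathbf\Omega\mathbf\Delta\mathbf\Omega^H$ has the law of $\mathbf\Delta$. All off-diagonal entries therefore have the same second moment $\rho$. With $\mathbf K=(\mathbf\Delta-\mathbf\Delta^H)/2$, (10) and the orthogonality of Hermitian and skew-Hermitian matrices give

$$E\{q_e(\mathbf\Delta)\}=\frac v4\operatorname{tr}\mathbf G+\rho\tau,\qquad \rho=\frac14+\frac{E\{\|\mathbf K\|^2\}}{I(I-1)}. \tag{30}$$

To bound $E\{\|\mathbf K\|^2\}$, apply the argument of Section B to the same algorithm, at a mixing matrix with orthonormal columns and using only the parameters $\theta_{ij}$. The source law does not change in this submodel. So, along our subsequence, $T(e^2-\beta^2)$ tends in law to $\|\mathbf K\|^2$ under every local parameter. Since (23) involves a $\liminf$, it applies to the subsequence and yields

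$$E\{\|\mathbf K\|^2\}\ge E\{\|(\mathbf\Xi-\mathbf\Xi^H)/2\|^2\}=I(I-1)\frac a{2(1-a)}. \tag{31}$$

For $a=0$, this inequality is trivial. By (30) and (31), $R_*$ is at least the middle expression in (17). This proves both lower bounds of the theorem.

For the upper bound, replace Step 4 by
$$\hat{\mathbf M}=\tilde{\mathbf M}\big(\tilde{\mathbf M}^\dagger\hat{\mathbf C}\tilde{\mathbf M}^{\dagger H}\big)^{1/2}$$
and return $\mathbf L$ if $\tilde{\mathbf M}$ is rank deficient. For $\sigma=0$, the result is a square root of $\hat{\mathbf C}$, and all steps are equivariant. Expand the square root and use (28), which holds jointly with the limit defining $\mathbf S$. Up to an imaginary diagonal, the limiting relative error is
$$\mathbf S/2+(\mathbf\Xi_{m,0}-\mathbf\Xi_{m,0}^H)/2$$
along every sequence of models in $\mathcal N_T(r)$. Its risk is given by (30), and (29) shows that equality in (31) is approached as $m\to\infty$.

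The last equality in (17) follows from (15) and
$$\frac a{1-a^2}+\frac{1-a}{4(1+a)}=\frac{1+a}{4(1-a)}.\qquad∎$$
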